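\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath}
\usepackage{times}
\usepackage{a4wide}

\newcommand{\Exp}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bE}{{\bf E}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bg}{{\bf g}}
\newcommand{\sx}{\Sigma_{\bX\bX}}
\newcommand{\se}{\Sigma_{\bE\bE}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}

\title{A short proof of the spectral limit theorem\\
for confounded linear models via moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a linear model in which a hidden scalar variable influences both a
high-dimensional predictor $\bX$ and a target $Y$. Janzing and Sch\"olkopf
showed that the spectral measure induced by the regression vector approaches an
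explicit two-parametric family of measures. We derive their theorem from one
telescoping sum and the Weierstrass approximation theorem, without Cauchy
transforms or their continuity theorem. The original proof tacitly keeps the
eigenvalues of the covariance matrix of $\bX$ between two positive constants.
We need only the lower bound. We also show that the statement is false if this
bound is simply omitted, and determine exactly when the conclusion holds
without it.
\end{abstract}

\section{Introduction and general model}

Regression coefficients need not describe a causal effect, because predictors
and target may have an unobserved common cause. Janzing and Sch\"olkopf
\cite{JS} proposed to estimate the contribution of such a confounder from second
order statistics. Their structural equations are
\[
\bX=\bb Z+\bE\,,\qquad Y=\langle \ba,\bX\rangle+cZ+F\,,
\]
with $\ba,\bb\in\R^d$ and $c\in\R$. The noise vector $\bE$, the scalar noise $F$
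and the scalar confounder $Z$ are independent, and $Z$ has variance one. The
covariance matrix of $\bX$ and the vector obtained by regressing $Y$ on $\bX$
are therefore
\begin{equation}\label{eq:model}
\sx=\se+\bb\bb^T\,,\qquad \hat{\ba}=\ba+c\,\sx^{-1}\bb\,.
\end{equation}
The main theorem of \cite{JS}, Theorem~2 there,\footnote{Numbering, and all
remarks on the hypotheses of \cite{JS}, refer to the arXiv version of April
2017.} concerns the way $\hat{\ba}$ is spread over the eigenspaces of $\sx$. For
large $d$ and generically oriented $\ba$ and $\bb$, this distribution can be
predicted from the spectrum of $\sx$ and two numbers, one of which is the
strength of confounding.

The proof in \cite[Section~5.2]{JS} represents each matrix as a multiplication
operator on a cyclic subspace, derives the Aronszajn--Krein formula for Cauchy
transforms from the Sherman--Morrison formula, and returns to measures by
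quoting the continuity theorem for Cauchy transforms. We are not aware of
another proof. Ref.~\cite{LiuChan} studies the same model, but computes only the
mass and the first moment of the spectral measure. Ref.~\cite{JS2} obtains a
simpler analysis for a multi-dimensional confounder under a different genericity
assumption, and Ref.~\cite{Rendsburg} examines consistency in that setting.

Here we give a proof that consists of an induction and a polynomial
approximation, and uses no result of \cite{JS}. Section~\ref{sec:family}
explains the idea, fixes the definitions and states the results. The entire
proof of the main theorem is in Subsection~\ref{subsec:proofmain}.
Subsection~\ref{subsec:proofedge} applies the same lemma to eigenvalues
approaching zero, a case that the original proof does not cover. The appendix
contains a counterexample and, for completeness, a verification of the
hypotheses for randomly drawn $\ba$ and $\bb$.

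\section{Generic orientation and the two-parametric family}
\label{sec:family}

\subsection{Intuitive idea and background}

When $\langle v,(A+vv^T)^kv\rangle$ is multiplied out, each factor $vv^T$ cuts
the product into scalars $m_j=\langle v,A^jv\rangle$. For instance,
\[
\langle v,(A+vv^T)^2v\rangle=m_2+2m_0m_1+m_0^3\,.
\]
Two pairs $(A,v)$ with almost the same moments thus still have almost the same
moments after $vv^T$ is added to $A$. The theorem compares two such pairs: the
unobserved pair $(\se,\bb)$ and a substitute built from the spectrum of $\sx$.
We will take moments of $1/(1+s)$ rather than of the spectral variable $s$, so
that large eigenvalues need no attention.

The ingredients are classical. The factorization at a rank-one operator is an
instance of monotone independence, from which Hasebe \cite{Hasebe} derives the
Aronszajn--Krein formula. Our recursion \eqref{eq:recursion} is equivalent to
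that formula \cite{Simon}, expanded in a power series at the point $-1$.
Approximation by polynomials in a resolvent is familiar from the theory of
resolvent convergence \cite[Section~VIII.7]{ReedSimon}. Our contribution is the
observation that these two elementary steps already prove the theorem.

\subsection{Defining the spectral measures}

We write $\mu(f):=\int f\,d\mu$ and $\tau:=\frac{1}{d}{\rm tr}$. In any real
Hilbert space, $vv^T$ denotes the operator $x\mapsto\langle v,x\rangle v$. The
following three definitions are those of \cite{JS}.

\begin{Definition}[vector-induced and tracial spectral measure]
For a bounded self-adjoint operator $A$ and a vector $v$, the measure
$\mu_{A,v}$ is given by $\mu_{A,v}(f)=\langle v,f(A)v\rangle$. Its mass is
$\|v\|^2$. For a symmetric $d\times d$ matrix $A$, the probability measure
$\mu_{A,\tau}$ is given by $\mu_{A,\tau}(f)=\tau(f(A))$.
\end{Definition}

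\begin{Definition}[two-parametric family]
Let $D$ be the diagonal matrix of the eigenvalues of $\sx$, and let
$\bg:=(1,\dots,1)^T/\sqrt{d}$, so that $\mu_{D,\bg}=\mu_{\sx,\tau}$. For
$\beta\in[0,1]$ and $\eta\geq 0$ set
\[
T:=D+\eta\,\bg\bg^T\,,\qquad
\nu_{\beta,\eta}:=(1-\beta)\,\mu_{\sx,\tau}
+\beta\,\frac{\mu_{T,T^{-1}\bg}}{\|T^{-1}\bg\|^2}\,.
\]
\end{Definition}

\begin{Definition}[limiting confounding measure]\label{def:limit}
Let $\mu^\infty$ be a probability measure with compact support in $[0,\infty)$,
and let $\eta>0$. On $L^2(\eta\mu^\infty)$, let $S$ be multiplication by the
variable $s$ and ${\bf 1}$ the constant function, so that
$\mu_{S,{\bf 1}}=\eta\mu^\infty$. Define a measure on $(0,\infty)$ and its mass
by\footnote{Since $\langle x,(S+{\bf 1}{\bf 1}^T)x\rangle\geq
\langle{\bf 1},x\rangle^2$, the vector ${\bf 1}$ is orthogonal to the kernel of
$S+{\bf 1}{\bf 1}^T$. Hence $\mu_{S+{\bf 1}{\bf 1}^T,{\bf 1}}$ has no atom at
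$0$.}
\[
d\sigma(s):=s^{-2}\,d\mu_{S+{\bf 1}{\bf 1}^T,{\bf 1}}(s)\,,\qquad
\kappa:=\sigma(1)\in(0,\infty]\,.
\]
\end{Definition}
In the notation of \cite{JS}, $\sigma$ is $M[R[\eta\mu^\infty]]$.

\subsection{Convergence to the family}

Consider one model \eqref{eq:model} for each dimension $d$, with $\sx$
invertible. The matrices and vectors may be random, and we suppress their index
$d$. All limits refer to $d\to\infty$ and hold in probability. For (signed)
measures, $\mu_d\to\mu$ means weak convergence in probability, that is,
$\mu_d(f)\to\mu(f)$ for each bounded continuous $f$. The hypotheses of
\cite[Theorem~2]{JS} are the following.

\begin{Assumption}[generic orientation]\label{ass:generic}
The numbers $r_\ba:=\|\ba\|$, $r_\bb:=\|\bb\|$ and $c$ are fixed, and there is a
fixed probability measure $\mu^\infty$ with compact support in $[0,\infty)$ such
that
\begin{align}
\mu_{\sx,\tau}&\to\mu^\infty\,,\label{eq:trace}\\
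\mu_{\sx,\ba}&\to r_\ba^2\,\mu^\infty\,,\label{eq:a}\\
\mu_{\se,\bb}&\to r_\bb^2\,\mu^\infty\,,\label{eq:b}\\
\mu_{\sx,\hat{\ba}}-\mu_{\sx,\ba}-c^2\mu_{\sx,\sx^{-1}\bb}&\to 0\,.
\label{eq:orth}
\end{align}
\end{Assumption}
The parameters of the family are chosen as
\[
\eta:=r_\bb^2\,,\qquad \beta:=\frac{c^2\kappa}{r_\ba^2+c^2\kappa}\,,
\]
where $\beta:=1$ if $\kappa=\infty$. Here and below we take $c\,r_\bb\neq 0$.
In the unconfounded case $c\,r_\bb=0$ one has $\hat{\ba}=\ba$ and $\beta=0$.
Then \eqref{eq:main} below, which only makes sense for $r_\ba>0$, is immediate
from \eqref{eq:trace} and \eqref{eq:a}.

\begin{Theorem}[Janzing and Sch\"olkopf]\label{thm:main}
Let Assumption~\ref{ass:generic} hold, and let the eigenvalues of $\sx$ be
bounded below by a constant $l>0$. Then
\begin{equation}\label{eq:main}
\frac{\mu_{\sx,\hat{\ba}}}{\|\hat{\ba}\|^2}-\nu_{\beta,\eta}\to 0
\qquad\hbox{(weakly in probability).}
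\end{equation}
More precisely, both terms converge to
$(1-\beta)\mu^\infty+\beta\sigma/\kappa$.
\end{Theorem}

The bound $l$ is not part of the statement in \cite{JS}, but it is used in the
proof: Lemma~7 there, which is needed for $\mu_{\se,\bb}$ and for
$\eta\mu_{\sx,\tau}$, requires supports in a common interval $[l,r]$ with $l>0$.
Some condition of this kind is unavoidable, since Subsection~\ref{subsec:example}
gives a model that satisfies Assumption~\ref{ass:generic} and violates
\eqref{eq:main}. The next result settles what is true under
Assumption~\ref{ass:generic} alone.

\begin{Theorem}[eigenvalues approaching zero]\label{thm:edge}
Let Assumption~\ref{ass:generic} hold and set
\[
\kappa_d:=\|\sx^{-1}\bb\|^2\,,\qquad
\kappa_d':=\eta\|T^{-1}\bg\|^2\,,\qquad
\beta_d:=\frac{c^2\kappa_d}{r_\ba^2+c^2\kappa_d}\,.
\]
Then \eqref{eq:main} holds if and only if
\begin{equation}\label{eq:criterion}
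(\beta-\beta_d)\,\mu^\infty(f)
+\Big(\frac{\beta_d}{\kappa_d}-\frac{\beta}{\kappa_d'}\Big)\sigma(f)\to 0
\end{equation}
for every bounded continuous $f$ that vanishes near $0$. In particular,
\eqref{eq:main} holds if $\kappa_d\to\kappa$ and $\kappa_d'\to\kappa$. This
condition is automatic when $\kappa=\infty$. It is also necessary when
$r_\ba>0$ and $\mu^\infty,\sigma$ are linearly independent as measures on
$(0,\infty)$.
\end{Theorem}

\section{Proofs of the asymptotic statements}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{subsec:proofmain}

\begin{Lemma}[adding the rank-one term]\label{lem:rankone}
Let $A$ be a fixed bounded positive semi-definite operator and $v$ a fixed
vector. Let $A_d$ be positive semi-definite matrices and $v_d$ vectors with
$\|v_d\|=\|v\|$ and $\mu_{A_d,v_d}\to\mu_{A,v}$. Then
\[
\langle v_d,h(A_d+v_dv_d^T)\,v_d\rangle\to\langle v,h(A+vv^T)\,v\rangle
\]
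for every continuous $h:[0,\infty)\to\R$ that tends to $0$ at infinity.
\end{Lemma}
{\bf Proof:} Set $P:=(I+A)^{-1}$ and $Q:=(I+A+vv^T)^{-1}$. Since
$Q^{-1}-P^{-1}=vv^T$, telescoping gives
\[
P^k-Q^k=\sum_{j=1}^k\big(P^jQ^{k-j}-P^{j-1}Q^{k+1-j}\big)
=\sum_{j=1}^kP^j\,vv^T\,Q^{k+1-j}\,.
\]
The numbers $p_k:=\langle v,P^kv\rangle\geq 0$ and $q_k:=\langle v,Q^kv\rangle$
therefore satisfy $p_k-q_k=\sum_{j=1}^kp_jq_{k+1-j}$, that is,
\begin{equation}\label{eq:recursion}
q_k=\frac{p_k-\sum_{j=2}^kp_j\,q_{k+1-j}}{1+p_1}\qquad(k\geq 1)\,.
\end{equation}
The same recursion holds for the numbers $p_{k,d},q_{k,d}$ of the pair
$(A_d,v_d)$. Testing the hypothesis with $(1+s)^{-k}$ gives $p_{k,d}\to p_k$
for all $k$, so $q_{k,d}\to q_k$ by induction. Together with $q_{0,d}=q_0$, this
is the asserted convergence for polynomials in $t=1/(1+s)$. As a function of
$t$, the given $h$ extends continuously to $[0,1]$. By the Weierstrass theorem
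it is uniformly within any $\epsilon>0$ of such a polynomial, and replacing $h$
with the polynomial changes each side by at most $\epsilon\|v\|^2$. $\Box$

\vspace{0.3cm}
\noindent
We apply the lemma to the two sequences $(\se,\bb)$ and $(D,\sqrt{\eta}\,\bg)$.
By \eqref{eq:b} and \eqref{eq:trace}, their spectral measures both converge to
$\eta\mu^\infty=\mu_{S,{\bf 1}}$. By \eqref{eq:trace}, $\mu^\infty$ is supported
in $[l,\infty)$. Hence the perturbed operators $\sx$, $T$ and
$S+{\bf 1}{\bf 1}^T$ are all at least $lI$, and $\kappa$ is finite. For bounded
continuous $f$, the function $h(s):=f(s)/\max(s,l)^2$ tends to $0$ at infinity
and equals $f(s)/s^2$ on the spectra of these operators. The lemma thus yields
\begin{equation}\label{eq:two}
\mu_{\sx,\sx^{-1}\bb}(f)\to\sigma(f)\qquad\hbox{and}\qquad
\eta\,\mu_{T,T^{-1}\bg}(f)\to\sigma(f)\,.
\end{equation}
The first limit, with \eqref{eq:a} and \eqref{eq:orth}, gives
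$\mu_{\sx,\hat{\ba}}\to r_\ba^2\mu^\infty+c^2\sigma$. The total masses converge
as well (take $f=1$), so we may divide by them:
\[
\frac{\mu_{\sx,\hat{\ba}}}{\|\hat{\ba}\|^2}\to
\frac{r_\ba^2\mu^\infty+c^2\sigma}{r_\ba^2+c^2\kappa}
=(1-\beta)\mu^\infty+\beta\,\frac{\sigma}{\kappa}\,,
\qquad
\frac{\mu_{T,T^{-1}\bg}}{\|T^{-1}\bg\|^2}\to\frac{\sigma}{\kappa}\,.
\]
By the last limit and \eqref{eq:trace}, $\nu_{\beta,\eta}$ also converges to
$(1-\beta)\mu^\infty+\beta\sigma/\kappa$. This proves Theorem~\ref{thm:main}.
$\Box$

\subsection{Proof of Theorem~\ref{thm:edge}}
\label{subsec:proofedge}

Let $f$ be bounded, continuous and zero near $0$. Lemma~\ref{lem:rankone}
applies to $h(s):=f(s)/s^2$, so \eqref{eq:two} holds for such $f$ without any
lower bound. If $0\leq f\leq 1$, the left hand sides of \eqref{eq:two} are at
most $\kappa_d$ and $\kappa_d'$, respectively, and the supremum of $\sigma(f)$
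over these $f$ is $\kappa$. Therefore
\[
{\rm Pr}\{\min(\kappa_d,\kappa_d')>x\}\to 1\qquad\hbox{for every }x<\kappa\,.
\]
Thus $\kappa_d$ and $\kappa_d'$ stay away from $0$, and they tend to infinity if
$\kappa=\infty$. Testing \eqref{eq:orth} with the constant function gives
$\|\hat{\ba}\|^2=r_\ba^2+c^2\kappa_d+o(1)$, where $o(1)$ tends to $0$ in
probability. From \eqref{eq:two} and Assumption~\ref{ass:generic} we now obtain
\begin{align*}
\frac{\mu_{\sx,\hat{\ba}}(f)}{\|\hat{\ba}\|^2}
&=(1-\beta_d)\,\mu^\infty(f)+\frac{\beta_d}{\kappa_d}\,\sigma(f)+o(1)\,,\\
\nu_{\beta,\eta}(f)
&=(1-\beta)\,\mu^\infty(f)+\frac{\beta}{\kappa_d'}\,\sigma(f)+o(1)\,.
\end{align*}
Up to $o(1)$, the difference is the left hand side of \eqref{eq:criterion}.
These test functions suffice, because \eqref{eq:main} compares two probability
measures and every bounded continuous function is, up to an additive constant,
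a uniform limit of such $f$. This proves the equivalence.

If $\kappa_d$ and $\kappa_d'$ tend to $\kappa$, finite or not, both coefficients
in \eqref{eq:criterion} tend to $0$. For necessity we may assume
$\kappa<\infty$. Linear independence provides two test functions whose vectors
$(\mu^\infty(f),\sigma(f))$ span $\R^2$, so \eqref{eq:criterion} forces both
coefficients to tend to $0$. For $r_\ba>0$, the limit $\beta_d\to\beta$ implies
$\kappa_d\to\kappa$. Then $\beta/\kappa_d'\to\beta/\kappa$ with $\beta>0$
implies $\kappa_d'\to\kappa$. $\Box$

\section{Discussion}

The two-parametric family approximates the observed spectral measure because
the moments of a pair $(A,v)$ determine those of $(A+vv^T,v)$ by a rule that
does not depend on the dimension. Apart from the functional calculus needed to
state Theorem~\ref{thm:main}, its proof quotes only the Weierstrass theorem.
Randomness causes no extra work, since only finitely many scalars are involved
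for a given test function and accuracy. Repeated eigenvalues, unbounded
sequences of covariance matrices and singular $\se$ are all allowed.

Theorem~\ref{thm:edge} shows that small eigenvalues can do harm only through the
two normalizing constants $\kappa_d$ and $\kappa_d'$. The example below shows
that one such eigenvalue can be enough, even if it is invisible in $\mu^\infty$.
This suggests some caution with nearly collinear predictors. Like the original
theorem, our results concern population covariances and give no rate of
convergence.

\section{Appendix}

\subsection{A counterexample with one small eigenvalue}
\label{subsec:example}

For $d\geq 3$, let $e_1,\dots,e_d$ be the standard basis and take
\[
\se:={\rm diag}\Big(\frac1d,\;1+\frac{2}{d^2},\;1+\frac{3}{d^2},\;\dots,\;
1+\frac{d}{d^2}\Big)\,,\qquad \bb:=e_2\,,\quad\ba:=e_3\,,\quad c:=1\,.
\]
The matrix $\sx$ differs from $\se$ only in its second diagonal entry, which is
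$\lambda:=2+2/d^2$. Both spectra are non-degenerate, as assumed in \cite{JS}.
Assumption~\ref{ass:generic} holds with $\mu^\infty=\delta_1$, and the left hand
side of \eqref{eq:orth} is exactly zero. Definition~\ref{def:limit} gives
$\sigma=\delta_2/4$, so $\beta=1/5$.

From $TD^{-1}\bg=(1+\tau(\sx^{-1}))\,\bg$, together with $\tau(\sx^{-1})\leq 2$
and $\tau(\sx^{-2})\geq d$, we get
\[
\|T^{-1}\bg\|^2=\frac{\tau(\sx^{-2})}{(1+\tau(\sx^{-1}))^2}\geq\frac d9\,.
\]
Let $f:\R\to[0,1]$ be continuous, equal to $0$ for $s\leq 3/2$ and to $1$ for
$s\geq 2$. Then $\mu_{\sx,\tau}(f)=1/d$, and $f(s)\leq s^2$ implies
$\mu_{T,T^{-1}\bg}(f)\leq\|\bg\|^2=1$. Since $\hat{\ba}=e_3+e_2/\lambda$, we find
\[
\nu_{\beta,\eta}(f)\leq\frac9d\to 0\,,\qquad\hbox{whereas}\qquad
\frac{\mu_{\sx,\hat{\ba}}(f)}{\|\hat{\ba}\|^2}=\frac{1}{1+\lambda^2}\to\frac15\,.
\]
Hence \eqref{eq:main} fails.

\subsection{The rotation-invariant generating model}

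Assumption~\ref{ass:generic} is a hypothesis of the main theorem, so the
following statement was not needed above. It corresponds to
\cite[Theorem~1]{JS}, and its proof is the usual second moment argument.

\begin{Lemma}[random vectors are generic]
Let the matrices $\se$ be deterministic, with spectra in a fixed interval
$[l,L]\subset(0,\infty)$ and $\mu_{\se,\tau}\to\mu^\infty$. Let $\ba$ and $\bb$
be independent and uniformly distributed on the spheres of radii $r_\ba$ and
$r_\bb$. Then Assumption~\ref{ass:generic} holds.
\end{Lemma}
{\bf Proof:} The telescoping sum
$\sx^k-\se^k=\sum_{j=1}^k\sx^{j-1}\bb\bb^T\se^{k-j}$ gives
$|\tau(\sx^k)-\tau(\se^k)|\leq k\eta(L+\eta)^{k-1}/d$. The Weierstrass theorem
on $[0,L+\eta]$ then yields \eqref{eq:trace}.

A uniformly distributed unit vector $u$ satisfies
$\Exp[u_i^2u_j^2]=(1+2\delta_{ij})/(d(d+2))$. Let $H$ be symmetric, and let
$h_1,\dots,h_d$ be the eigenvalues of $H-\tau(H)I$. They sum to zero, so
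\[
\Exp\big[(\langle u,Hu\rangle-\tau(H))^2\big]
=\frac{2\sum_ih_i^2}{d(d+2)}\leq\frac{2\|H\|^2}{d}\,.
\]
Taking $H=f(\se)$ gives \eqref{eq:b}. Taking $H=f(\sx)$ conditionally on $\bb$,
and using \eqref{eq:trace}, gives \eqref{eq:a}. Finally, the left hand side of
\eqref{eq:orth} evaluated at $f$ is $2c\langle\ba,f(\sx)\sx^{-1}\bb\rangle$.
Conditionally on $\bb$, its second moment is at most
$4c^2r_\ba^2r_\bb^2\|f\|_\infty^2/(l^2d)$, which tends to $0$. $\Box$

\begin{thebibliography}{9}

\bibitem{JS}
D.~Janzing and B.~Sch\"olkopf.
\newblock Detecting confounding in multivariate linear models via spectral
analysis.
\newblock arXiv:1704.01430, 2017. Journal version: {\em Journal of Causal
Inference}, doi:10.1515/jci-2017-0013.

\bibitem{LiuChan}
F.~Liu and L.~Chan.
\newblock Confounder detection in high dimensional linear models using first
moments of spectral measures.
\newblock arXiv:1803.06852, 2018.

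\bibitem{JS2}
D.~Janzing and B.~Sch\"olkopf.
\newblock Detecting non-causal artifacts in multivariate linear regression
models.
\newblock arXiv:1803.00810, 2018.

\bibitem{Rendsburg}
L.~Rendsburg, L.~Chennuru Vankadara, D.~Ghoshdastidar, and U.~von Luxburg.
\newblock A consistent estimator for confounding strength.
\newblock {\em Mathematical Statistics and Learning}, 7:189--220, 2024.

\bibitem{Hasebe}
T.~Hasebe.
\newblock On monotone convolution and monotone infinite divisibility.
\newblock arXiv:1002.3430, 2010.

\bibitem{Simon}
B.~Simon.
\newblock {\em Trace Ideals and Their Applications}, second edition, Chapter~11.
\newblock American Mathematical Society, 2005.

\bibitem{ReedSimon}
M.~Reed and B.~Simon.
\newblock {\em Methods of Modern Mathematical Physics I: Functional Analysis}.
\newblock Academic Press, revised edition, 1980.

\end{thebibliography}

\end{document}
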